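\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A cubic spline is two layers of attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Lim, and Liu showed that every max--min of polynomials is a ReLU-encoder with finitely many layers. We determine how many are needed. Every max--min of polynomials of degree $s$, and every spline of degree $s$ on a polyhedral partition, is an encoder with $\lceil\log_3(2s+1)\rceil$ layers, whatever the dimension and the number of pieces. The same number suffices for decoders if the function is autoregressive. The position-dependent biases of the earlier construction can be removed, at the cost of two more layers for equivariant functions as encoders and one more for decoders. All four numbers are optimal for every $s$ once there are more than $14s$ tokens. For an arbitrary encoder we identify an invariant that determines its least number of layers to within one. On curved partitions this number is unbounded already for piecewise quadratic functions.
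\end{abstract}
\maketitle

A transformer \cite{Vas} with $\ReLU$ attention is a continuous piecewise polynomial function. The main theorem of Lai, Lim, and Liu \cite[Theorem~3.8]{LLL} is a converse: every max--min of polynomials is an encoder, so the Pierce--Birkhoff conjecture would make every spline an encoder. Lai and Lim \cite{LL} have since proved the conjecture for polyhedral partitions, and Lai, Lim, and Ren \cite{LLR} have disproved it for semialgebraic ones. Encoders thus lie strictly between the two kinds of splines.

Two questions about this converse remain. The first, raised in \cite{LLL}, is how many layers it takes. The construction there spends $2\lceil\log_2 s\rceil$ layers to reach polynomials of degree $s\ge2$, and \cite[Theorem~4.2]{LL} writes a polyhedral spline of degree $s$ as a max--min of polynomials of degree $2s+1$. Together they give $2\lceil\log_2(2s+1)\rceil$ layers, six for a cubic spline. The second question concerns the architecture. The construction gives every token its own bias vectors and uses them as addresses. Ordinary attention shares its parameters among the tokens, and one would like to know what it represents exactly.

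\subsection{Counting layers via splines}

We answer both questions. Put
\[
L(s)\coloneqq\lceil\log_3(2s+1)\rceil .
\]
Theorems~\ref{thm:main} and \ref{thm:lower} show that, on more than $14s$ tokens, the least number of layers that represents all polyhedral splines of degree $s$ is as follows.
\begin{center}
\smallskip
\begin{tabular}{l|cc}
 & biases may depend on position & biases shared by all tokens\\ \hline
encoder & $L(s)$ & $L(s)+2$\\
decoder & $L(s)$ & $L(s)+1$
\end{tabular}
\smallskip
\end{center}
The spline is assumed autoregressive in the second row and permutation equivariant in the upper right entry, as it must be. The upper bounds hold for any number of tokens, and the same table holds for max--mins of polynomials of degree $s$. All representations are exact on the whole space. As in \cite[Section~1.4]{LLL}, a layer is a multihead attention module followed by a feed forward network. For curved partitions, Corollary~\ref{cor:equiv} determines the least number of layers of any given encoder to within one, and Theorem~\ref{thm:curved} shows that the degree of the pieces does not bound it.

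The numbers $(3^t-1)/2$ behind $L(s)$ occur in the analysis of linear attention by Levine et al.\ \cite{Lev}. The degree bound $3^t$ is in \cite[Theorem~3.3]{LLL}, and is used in \cite{Lie} to find the optimal depth of linear attention for certain polynomial targets. That bound does not give the table, which depends on how many tokens a monomial can involve. Without positional information, $\mathrm{SoftMax}$-transformers approximate continuous equivariant functions \cite{Yun}. Exact representation faces the obstacle that piecewise linear sums over tokens, or over pairs of tokens, do not separate multisets in general \cite{Amir,RD}.

\section{Mathematical description of the layers}

\subsection{Notations}

The input is $X=[x_1,\dots,x_p]\in\R^{n\times p}$, and its columns are called tokens. We write $x^+=\max(x,0)$ and $x^-=(-x)^+$ coordinatewise, $\|\cdot\|$ for the $1$-norm, and $\delta_{jq}$ for the Kronecker delta. For a vector $T$ and a multi-index $\mu$, the monomial $T^\mu$ has degree $|\mu|$. ``Degree $s$'' always means degree at most $s$, with $s\ge1$. Polyhedra are closed and convex, and may be unbounded.

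\subsection{Attention}

We follow \cite[Section~1]{LLL}. The $j$th output column of a $\ReLU$-attention head is
\begin{equation}\label{eq:head}
\sum_{l} V_l\,(K_l^\tp Q_j)^+,\qquad V_l=A_Vx_l+b_{V,l},\quad K_l=A_Kx_l+b_{K,l},\quad Q_j=A_Qx_j+b_{Q,j}.
\end{equation}
The sum runs over $1\le l\le p$, or over $1\le l\le j$ if the head is \emph{masked}. A head is \emph{position-free} if its three biases do not depend on the column index. An attention module is a stack of finitely many heads.

\subsection{Encoders and decoders}

A \emph{layer} is an attention module followed by a $\ReLU$ neural network applied to each column. Such networks are exactly the continuous piecewise affine maps with finitely many polyhedral pieces, or \emph{linear splines} \cite{Aro}. A $t$-layer \emph{encoder} is a composition of $t\ge1$ unmasked layers, and a $t$-layer \emph{decoder} is a composition of $t$ masked ones. Either is position-free if all its heads are.

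Write $f_j$ for the $j$th column of $f:\R^{n\times p}\to\R^{m\times p}$. A decoder is \emph{autoregressive}: $f_j$ depends only on $x_1,\dots,x_j$. A position-free encoder is \emph{equivariant}: $f(X\Pi)=f(X)\Pi$ for all permutation matrices $\Pi$.

Our constructions use three operations. Let $a_l,b_l,c_l$ be scalar affine functions of the $l$th column, of the form allowed in \eqref{eq:head}. One module followed by a linear map can put in column $j$ any finite list of quantities
\begin{equation}\label{eq:ops}
\sum_l a_l(b_lc_j)^+,\qquad c_j\sum_l a_lb_l,\qquad \sum_l(a_l-c_j)^+ .
\end{equation}
The first is a head, and the second is the difference of two such heads with queries $c_j$ and $-c_j$. The third has value $1$, key $(a_l,1)$, and query $(1,-c_j)$. These heads are position-free if the constant terms of $a_l,b_l,c_l$ do not depend on $l$. Taking $a_l=1/p$ and $b_l=1$ in the second operation, an unmasked position-free layer can copy its input.

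\section{Splines}

\subsection{Grade}

A \emph{max--min function of degree $s$} is a function $\max_i\min_k\xi_{ik}$ formed from finitely many polynomials $\xi_{ik}$ of degree $s$. By the distributive laws, these functions form a vector space closed under $\max$ and $\min$. The functions generated from polynomials by sums, products, and maxima are called \emph{max-definable}, and each is a max--min function of some degree \cite{HI}. The following notion covers both max--min functions and classical splines.

\begin{definition}[Grade]
A function $f:\R^N\to\R$ has \emph{grade $s$} if $\R^N$ is a finite union of polyhedra, on each of which $f$ agrees with a max--min function of degree $s$. It is a \emph{polyhedral spline of degree $s$} if these can be taken to be polynomials. For matrix-valued functions both terms apply entrywise.
\end{definition}

Such a function is continuous, and polyhedra with empty interior may be discarded from the cover. Restriction to a linear subspace preserves grade $s$. Cutting a line segment into pieces that each lie in one polyhedron shows that
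\begin{equation}\label{eq:lip}
|f(X)-f(X')|\le C(1+\|X\|+\|X'\|)^{s-1}\|X-X'\|.
\end{equation}
Here and below, $C$ denotes constants that do not depend on the points involved.

\subsection{Gluing the pieces}

To obtain sharp bounds we need to assemble the pieces of $f$ without raising their degree. We use Hoffman's bound \cite{Hof}: if $\lambda_1,\dots,\lambda_q$ are affine and $P=\{z:\lambda_k(z)\le0\text{ for all }k\}$ is nonempty, then every $z$ is within distance $C\sum_k\lambda_k(z)^+$ of $P$. Formula \eqref{eq:glue} below is modeled on McShane's extension of Lipschitz functions \cite{McS}, and \eqref{eq:lipY} is akin to the bi-Lipschitz bounds for sorting in \cite{BHS}.

\begin{lemma}[Gluing]\label{lem:glue}
Let $\tau,T:\R^N\to\R^M$ be positively homogeneous linear splines with $0\le\tau\le T$ coordinatewise. Suppose that $T$ has finite fibers and $\|X\|\le\|T(X)\|$ for all $X$. If $f$ has grade $s$ and is constant on the fibers of $Y\coloneqq(\tau,T)$, then there is a linear spline $\ell$ with $\ell(0)=0$ such that
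\[
f=\ell\bigl((T^\mu)_{|\mu|\le s},\ (\tau_iT^\mu)_{i\le M,\,|\mu|\le s-1}\bigr).
\]
\end{lemma}

\begin{proof}
Let $w\coloneqq1+T_1+\dots+T_M$, so that $\|X\|\le w(X)$ and $\|Y(X)\|\le2w(X)$. We first show that
\begin{equation}\label{eq:lipY}
|f(X)-f(X')|\le C\bigl(w(X)+w(X')\bigr)^{s-1}\|Y(X)-Y(X')\|.
\end{equation}
Cover $\R^N$ by finitely many polyhedral cones on which $Y$ is linear, and let $\Gamma\ni X$ and $\Gamma'\ni X'$ be two of them. The polyhedron $\{(Z,Z')\in\Gamma\times\Gamma':Y(Z)=Y(Z')\}$ contains the origin. By Hoffman's bound it contains a point $(Z,Z')$ whose distance from $(X,X')$ is at most $C\|Y(X)-Y(X')\|$. In particular $\|Z\|+\|Z'\|\le C(w(X)+w(X'))$. Since $f(Z)=f(Z')$, two applications of \eqref{eq:lip} give \eqref{eq:lipY}.

Next cover $\R^N$ by finitely many polyhedra $P_i$ with nonempty interiors, on which $Y$ is linear and $f$ is a max--min function of degree $s$. The linear map that agrees with $T$ on $P_i$ is injective, because $T$ has finite fibers. Composing with a left inverse, we get a max--min function $g_i$ of degree $s$ on $\R^M$ with $f=g_i\circ T$ on $P_i$. The image $Y(P_i)$ is a polyhedron, say $\{y:\lambda_{ik}(y)\le0\text{ for all }k\}$. Put $d_i\coloneqq\sum_k(\lambda_{ik}\circ Y)^+$, and note that $d_i\le Cw$.

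For any $X$, Hoffman's bound gives $X'\in P_i$ with $\|Y(X)-Y(X')\|\le Cd_i(X)$, and hence $w(X')\le Cw(X)$. By \eqref{eq:lipY}, and by \eqref{eq:lip} applied to $g_i$,
\[
|f(X)-g_i(T(X))|\le|f(X)-f(X')|+|g_i(T(X'))-g_i(T(X))|\le Cw(X)^{s-1}d_i(X).
\]
So $f\le g_i\circ T+Cw^{s-1}d_i$ everywhere, with equality on $P_i$. As $w>0$, we conclude that
\begin{equation}\label{eq:glue}
f=\min_i\Bigl[g_i\circ T+C\sum_k\bigl(w^{s-1}\cdot(\lambda_{ik}\circ Y)\bigr)^+\Bigr].
\end{equation}
Every polynomial on the right is a linear form in the listed monomials, which include $T^0=1$. This defines $\ell$.
\end{proof}

\section{Equivalence of splines and transformers, layer by layer}

\subsection{Transformers have bounded grade}

Splines of degree $3^t$ on curved partitions need not have grade $3^t$, so the following is a refinement of the degree bound in \cite[Theorem~3.3]{LLL}.

\begin{lemma}[Grade of a transformer]\label{lem:grade}
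A $t$-layer encoder or decoder has grade $3^t$.
\end{lemma}

\begin{proof}
Work on a closed orthant, where $w=1+\|X\|$ is affine. Let $f=\max_i\min_k\xi_{ik}$ and $g=\max_{i'}\min_{k'}\zeta_{i'k'}$ have degrees $d$ and $e$. If all these polynomials are nonnegative on the orthant, then $fg=\max_{i,i'}\min_{k,k'}\xi_{ik}\zeta_{i'k'}$ there. In general we write $f=(f+Cw^d)-Cw^d$ and $g=(g+Cw^e)-Cw^e$ with $C$ large and expand. So $fg$ agrees on the orthant with a max--min function of degree $d+e$. Therefore \eqref{eq:head} at most triples the degree, and a neural network does not raise it.
\end{proof}

\subsection{Veronese map}

As in \cite{LLL}, the attention modules will produce monomials and the last network will do the rest. A \emph{feature map} assigns to each input $X$ and column $j$ a vector $\tau(j)\in\R^M$. Its \emph{total} is $T\coloneqq\sum_l\tau(l)$. In the masked case the sum is over $l\le j$, and we write $T(j)$ when the column matters. Let $\mathcal V_k$ be the matrix whose $j$th column lists
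\[
T^\mu\quad\text{and}\quad\tau_i(j)\,T^\mu,\qquad|\mu|\le k,\quad i=1,\dots,M.
\]
Put $\tilde x_j\coloneqq(1,x_j,-x_j)\in\R^{2n+1}$, with entries $\tilde x_{ij}$. The \emph{positional feature map} has coordinates
\[
\tau_{qi}(j)\coloneqq\delta_{jq}\,\tilde x_{ij}^+,\qquad q=1,\dots,p,\quad i=1,\dots,2n+1.
\]
Thus $T_{qi}=\tilde x_{iq}^+$, except that $T_{qi}(j)=0$ for $q>j$ in the masked case.

\begin{lemma}[First layer]\label{lem:first}
For the positional feature map, $X\mapsto\mathcal V_1$ is a single layer, both in the masked and in the unmasked case.
\end{lemma}

\begin{proof}
The entries $T_{qi}$ and $\tau_{qi}(j)$ are the positive parts of $\sum_l\tilde x_{il}\delta_{lq}$ and $\delta_{jq}\sum_l\tilde x_{il}\delta_{lq}$. For the products, use \eqref{eq:ops} to form
\[
u=\sum_l\tilde x_{il}(\delta_{lq}\tilde x_{i'j})^+,\qquad v=\delta_{jq'}\sum_l\tilde x_l^\tp\tilde x_l .
\]
Then $u^+=T_{qi}\,\tilde x_{i'j}^+$. We have $v\ge u^+$ if $j=q'$ and $v=0$ otherwise. Hence
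\[
\tau_{q'i'}(j)\,T_{qi}=\min(u^+,v)=u^+-(u-v)^+.\qedhere
\]
\end{proof}

Value, key, and query can each supply a monomial of degree $k$. The sum over the tokens supplies one further factor.

\begin{lemma}[Tripling]\label{lem:triple}
For any feature map, one unmasked position-free layer takes $\mathcal V_k$ to $\mathcal V_{3k+1}$. For the positional feature map this also holds in the masked case.
\end{lemma}

\begin{proof}
We use the operation $c_j\sum_la_lb_l$. Entries with $|\mu|\le k$ are copied, taking $b_l=1$ and $a_l=1/p$, or $a_l=\tau_{11}(l)=\delta_{l1}$ in the masked case. If $k<|\mu|\le3k+1$, factor $T^\mu=T_iT^{\mu_1}T^{\mu_2}T^{\mu_3}$ with $|\mu_1|,|\mu_2|,|\mu_3|\le k$. In the unmasked case
\[
\sum_l\bigl(\tau_i(l)T^{\mu_1}\bigr)T^{\mu_2}=T_iT^{\mu_1}T^{\mu_2},
\]
and we take $c_j=T^{\mu_3}$ or $c_j=\tau_{i'}(j)T^{\mu_3}$. In the masked case, let the distinguished factor be a factor $T_{qi}$ of $T^\mu$ with the largest $q$. If $j<q$, both sides of the displayed identity vanish. If $j\ge q$, only $l=q$ contributes, and the identity holds because $T(q)^{\mu_1+\mu_2}=T(j)^{\mu_1+\mu_2}$.
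\end{proof}

\subsection{Features without positions}

Without positional biases we need a piecewise linear feature map whose total determines the tokens up to order. For $y\in\R^p$, $c\in\R$, and $k=1,\dots,p-1$, define
\begin{equation}\label{eq:rho}
\begin{gathered}
z_j(c)\coloneqq cy_j-\sum_l(y_j-y_l)^+,\qquad E_j(c)\coloneqq\sum_l\bigl(z_l(c)-z_j(c)\bigr)^+,\\
\rho_{kj}(y)\coloneqq\bigl(E_j(k+\tfrac14)-2p^2E_j(k)\bigr)^+,\qquad R_k(y)\coloneqq\sum_j\rho_{kj}(y).
\end{gathered}
\end{equation}

\begin{lemma}[Recovering the gaps]\label{lem:gaps}
The numbers $R_1(y),\dots,R_{p-1}(y)$ and $\sum_jy_j$ determine $y$ up to permutation.
\end{lemma}

\begin{proof}
The $R_k$ are symmetric, so assume $y_1\le\dots\le y_p$ and put $g_i=y_{i+1}-y_i$. Then
\[
z_{i+1}(c)-z_i(c)=(c-i)g_i ,
\]
so $R_k$ is a function of $g$. It suffices to recover $g$. Fix $k$. For $c\in\{k,k+\frac14\}$, the sequence $z_j(c)$ is nondecreasing up to $j=k+1$ and nonincreasing afterwards.

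If $j>k$, then $E_j(k)\ge y_j-y_{k+1}$ and $E_j(k+\frac14)\le p^2(y_j-y_{k+1})$, so $\rho_{kj}=0$. If $j\le k$, put $d_j=y_k-y_j$. For both values of $c$,
\begin{equation}\label{eq:peak}
z_{k+1}(c)-z_j(c)\le g_k/4+pd_j .
\end{equation}
So $E_j(k+\frac14)\le p(g_k/4+pd_j)$, while $E_j(k)\ge d_j$. Hence $\rho_{kj}=0$ also when $4pd_j\ge g_k$. We deduce two properties.

(a) \emph{$R_k$ is strictly increasing in $g_k$.} Indeed, $E_j(k)$ does not involve $g_k$, and $E_j(k+\frac14)$ is nondecreasing in $g_k$ for $j\le k$. Moreover $E_k(k)=0$, and $E_k(k+\frac14)$ is $g_k/4$ plus nondecreasing terms.

(b) \emph{$R_k$ is unchanged when every $g_i$ is replaced by $\min(g_i,g_k)$.} Let $j\le k$. The condition $4pd_j\ge g_k$ is unaffected, since $d_j$ changes only if it is at least $g_k$ both before and after. Suppose then that $4pd_j<g_k$, so that $g_j,\dots,g_k$ are unchanged. The terms of $E_j(c)$ with $l\le j$ vanish. A term with $l>j$ can be affected only if $g_i>g_k$ for some $k<i<l$. In that case \eqref{eq:peak} gives $z_l(c)-z_j(c)\le g_k/2-3g_k/4\le0$ both before and after, so the term stays zero.

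Now let $g\ne g'$. Among the indices with $g_k\ne g'_k$, choose one that minimizes $\min(g_k,g'_k)$, and suppose $g_k<g'_k$. Then $\min(g_i,g_k)=\min(g'_i,g_k)$ for all $i$. Let $g''$ be $g'$ with its $k$th entry replaced by $g_k$. By (b) and (a), $R_k(g)=R_k(g'')<R_k(g')$.
\end{proof}

We pass from numbers to vectors by the familiar device of projecting onto many lines, as in \cite{BHS}.

\begin{lemma}[First three layers]\label{lem:three}
There is an equivariant feature map such that:
\begin{enumerate}[label=\upshape(\roman*),nosep]
\item its coordinates are nonnegative, positively homogeneous linear splines and include $x_j^+$ and $x_j^-$;
\item its total $T$ determines $X$ up to a permutation of columns;
\item $X\mapsto\mathcal V_1$ is a position-free three-layer encoder.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta_q=(1,q,\dots,q^{n-1})$ for $q=1,\dots,2np^2$. Let $\tau(j)$ list $x_j^+$, $x_j^-$, and all $\rho_{kj}(X^\tp\theta_q)$. Then (i) holds.

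Suppose $T(X)=T(X')$. By Lemma~\ref{lem:gaps}, $X^\tp\theta_q$ and $X'^\tp\theta_q$ agree up to permutation for every $q$. The $2p$ columns of $X$ and $X'$ form fewer than $2p^2$ pairs, and a nonzero vector is orthogonal to at most $n-1$ of the $\theta_q$. So some $\theta_q$ takes different values on any two of these columns that differ. This proves (ii).

For (iii), the first layer computes the sums $\sum_l(y_j-y_l)^+$ for $y=X^\tp\theta_q$ and copies $x_j$. The second module computes the $E_j(c)$ and copies $x_j$, and its network outputs $\tau(j)$. The third layer computes $T_i=\sum_l\tau_i(l)$ and $\tau_{i'}(j)\sum_l\tau_i(l)$, and copies $\tau(j)$. All of these are position-free instances of \eqref{eq:ops}.
\end{proof}

\subsection{Splines are shallow transformers}

We can now strengthen \cite[Theorem~3.8 and Corollary~3.10]{LLL}.

\begin{theorem}[Splines as encoders and decoders]\label{thm:main}
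Let $f:\R^{n\times p}\to\R^{m\times p}$ have grade $s$; for example, let $f$ be a polyhedral spline or a max--min function of degree $s$. Let $L=\lceil\log_3(2s+1)\rceil$.
\begin{enumerate}[label=\upshape(\roman*),nosep]
\item $f$ is an $L$-layer encoder.
\item If $f$ is autoregressive, it is an $L$-layer decoder.
\item If $f$ is autoregressive, it is a position-free $(L+1)$-layer decoder.
\item If $f$ is equivariant, it is a position-free $(L+2)$-layer encoder.
\end{enumerate}
In each case all attention modules, and all networks but the last, depend only on $n,p,s$.
\end{theorem}

\begin{proof}
Starting from $\mathcal V_1$, after $L-1$ applications of Lemma~\ref{lem:triple} we reach $\mathcal V_k$ with $k=(3^L-1)/2\ge s$. The rest of the work is done by a linear spline, which we absorb into the last network.

(i) Start with Lemma~\ref{lem:first}. After $L$ layers, column $j$ contains $\tau_{q1}(j)T^\mu=\delta_{jq}T^\mu$ for all $q$ and $|\mu|\le s$. In particular it contains $\delta_{jq}v(X)$, where $v(X)$ lists the monomials of degree $s$ in $(X^+,X^-)$. Apply Lemma~\ref{lem:glue} to each entry of $f_q$, with $0$ and $(X^+,X^-)$ in the roles of $\tau$ and $T$. It gives $f_q=\ell_q\circ v$ with $\ell_q(0)=0$. So the last network can output
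\[
\sum_{q=1}^p\ell_q\bigl(\delta_{jq}v(X)\bigr)=f_j(X).
\]

(ii) Use the masked versions of the same lemmas. Column $j$ now contains $\delta_{jq}v([x_1,\dots,x_q])$ for each $q$. Since $f_q$ is a function of grade $s$ of the first $q$ columns, we conclude as in (i).

(iii) By \eqref{eq:ops}, a masked position-free module puts $j$ and $jx_j$ in column $j$. A network then appends the numbers $\delta_{jq}=(j-q+1)^+-2(j-q)^++(j-q-1)^+$. Every positional bias is a linear function of these, so the layer of Lemma~\ref{lem:first} can now be made position-free. The later layers in (ii) are position-free already. It remains to apply (ii) to $f$ as a function of $[x_1,2x_2,\dots,px_p]$, which is again autoregressive of grade $s$.

(iv) Start with Lemma~\ref{lem:three}, so that $\mathcal V_k$ is reached after $L+2$ layers. If $(\tau(1),T)$ takes the same value at $X$ and $X'$, then these matrices have the same first column and the same columns up to order. They therefore differ by a permutation that fixes the index $1$, and $f_1(X)=f_1(X')$. By Lemma~\ref{lem:three}, the other hypotheses of Lemma~\ref{lem:glue} hold for $\tau(1)$ and $T$. So $f_1$ is a linear spline of the first column of $\mathcal V_k$. By equivariance the same linear spline takes the $j$th column to $f_j$.
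\end{proof}

Every network above except the last has one hidden layer. The last can be given two, since Brunck et al.\ \cite[Theorem~1]{Bru} show that two hidden layers represent every linear spline. If all networks are required to have one hidden layer, then (i) and (iv) therefore hold with one additional layer, whose module copies its input.

The next statement replaces the conditional equivalence of \cite[Corollary~3.9]{LLL} with a quantitative one.

\begin{corollary}\label{cor:equiv}
The encoders are exactly the functions of finite grade, and the position-free encoders are exactly the equivariant max-definable functions. If $s$ is the least grade of $f$ and $t$ is the least number of layers of an encoder equal to $f$, then
\[
\lceil\log_3s\rceil\le t\le\lceil\log_3(2s+1)\rceil\le\lceil\log_3s\rceil+1 .
\]
If $f$ is also equivariant, then it is a position-free encoder with $t+3$ layers.
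\end{corollary}

\begin{proof}
Encoders are max-definable by \eqref{eq:head}, and max-definable functions have finite grade. The rest follows from Lemma~\ref{lem:grade}, Theorem~\ref{thm:main}, and $2s+1\le3s$.
\end{proof}

\subsection{No layer can be saved}

Let $p>14s$. For lower bounds we may set all rows of $X$ but the first to zero, so let $n=1$. We work in the region $0<x_1\le\dots\le x_p<1$ of \emph{sorted} inputs.

Given an encoder or decoder, call a nonempty open set \emph{frozen} if on it the argument of every $\ReLU$ is a polynomial that is either nonnegative throughout or nonpositive throughout. Treating the $\ReLU$s in their order of evaluation, we see that every nonempty open set contains a frozen one.

Divide the first $14s$ indices into consecutive \emph{blocks} $B_1,\dots,B_s$ of length $14$. Each block $B_r$ consists of a \emph{lower pair}, a \emph{core} $C_r$ of ten indices, and an \emph{upper pair}, in this order. For $j\in C_r$ put
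\[
d_j\coloneqq\Bigl(x_j,\ \sum_{l\in B_r,\,l\le j}(x_j-x_l),\ \sum_{l\in B_r,\,l\le j}x_l(x_j-x_l)\Bigr).
\]
For $j$ in a lower or upper pair, let $d_j$ list the two variables of that pair. For $j>14s$, let $d_j$ be empty. Let $S$ list the sums $\sum_{l\in B_r}x_l$ and $\sum_{l\in B_r}x_l^2$ for all $r$, and the variables $x_j$ with $j>14s$.

The \emph{moments} of $C_r$ are the nine polynomials $\sum_{l\in C_r}d_l^\mu$ with $1\le|\mu|\le2$. Let $\mathcal A$ be the algebra generated by all moments and all variables outside the cores. It contains the entries of $S$. We say that a polynomial in column $j$ has \emph{order $k$} if it is a sum of terms, each the product of an element of $\mathcal A$ and a monomial that involves at most $k$ blocks not containing $j$. The input has order $0$ in every column. Without positional biases, this persists for a while.

\begin{lemma}[Delay]\label{lem:delay}
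For a position-free decoder, there is a frozen set of sorted inputs on which the output of the first layer has order $0$ in every column. For a position-free encoder with at least two layers, the same holds for the output of the second layer.
\end{lemma}

\begin{proof}
A score $K_l^\tp Q_j$ of the first module has the form $\sigma(x_l,x_j)=c_0+c_1x_l+c_2x_j+c_3x_lx_j$. If $\sigma(x,x)$ vanishes identically, then $\sigma=c_2(x_j-x_l)$. Choose an open interval $J\subset(0,1)$ such that none of the other scores has a zero in $J\times J$. On sorted inputs in $J^p$, each head then outputs a fixed linear combination of
\begin{equation}\label{eq:firstout}
\sum_lV(x_l)\sigma(x_l,x_j)\quad\text{and}\quad\sum_{l\le j}V(x_l)(x_j-x_l),
\end{equation}
where $V$ is affine. In a decoder these are polynomials in $x_j$, $\sum_{l\le j}x_l$, and $\sum_{l\le j}x_l^2$, so they have order $0$. On a frozen subset the network acts affinely on each column. This proves the first claim.

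Now consider an encoder. The expressions \eqref{eq:firstout} are polynomials in $(d_j,S)$; for an upper pair, partial sums over the block are obtained by subtraction from the block sums. For $j\in C_r$, these polynomials are the same for all $j\in C_r$ and are affine in $d_j$. Indeed, the first expression is affine in $x_j$ with coefficients depending on $S$. So is the contribution of the earlier blocks to the second, and the contribution of $B_r$ is linear in $d_j$.

Let $j\notin B_r$. It follows that the contribution of any $l\in C_r$ to column $j$ of the second module is $\Psi_{rj}(d_l,d_j,S)$, for one function $\Psi_{rj}(d,d',S)$ built from polynomials and $\ReLU$s. Regard $d,d',S$ as independent variables. Let $\Delta_{rj}$ be the product of all nonzero polynomials that occur as the argument of one of these $\ReLU$s when each earlier one is replaced by either zero or the identity. Near a point where $\Delta_{rj}\ne0$, the function $\Psi_{rj}$ is a polynomial. It has degree at most two in $d$, since there the value and the key are affine in $d$ and the query does not involve $d$.

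Call a sorted input in $J^p$ \emph{collapsed} if the entries within each core are equal and there are no other ties. A block is then described by five numbers $u_1<u_2<z<w_1<w_2$, and for all $l$ in its core
\[
d_l=\bigl(z,\ 2z-u_1-u_2,\ z(u_1+u_2)-u_1^2-u_2^2\bigr).
\]
The map $(a,b)\mapsto(a+b,a^2+b^2)$ is a local diffeomorphism for $a<b$. Hence each of $d_l$, $(u_1,u_2)$, and $(w_1,w_2)$ can be varied freely, and a pair on which it does not depend then varies the two block sums freely. Different blocks have separate variables. So for $l\in C_r$ and $j\notin B_r$, the image of the collapsed inputs under $(d_l,d_j,S)$ has nonempty interior. Thus $\Delta_{rj}(d_l,d_j,S)$ is a nonzero polynomial in the parameters of a collapsed input. Choose a collapsed input $X_0$ at which none of these finitely many polynomials vanishes.

For sorted $X$ near $X_0$, the ten points $(d_l,d_j,S)$ with $l\in C_r$ lie in one neighborhood on which $\Psi_{rj}$ is a polynomial of degree at most two in $d$. So the total contribution of $C_r$ to column $j$ is a polynomial in $d_j$, $S$, and the moments of $C_r$, and it has order $0$.

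Finally pass to a frozen subset of the strictly sorted inputs near $X_0$. Each remaining index $l$ lies outside the cores or in the block of $j$. Its contribution is a polynomial in $(d_l,d_j,S)$ and so has order $0$. The second network acts affinely on each column and preserves order $0$.
\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
Let $s,n,m\ge1$ and $p>14s$. In each of the four parts of Theorem~\ref{thm:main}, there is a polyhedral spline of degree $s$ that satisfies the hypothesis and has no representation of the stated kind with fewer layers. The same is true with a max--min function of degree $s$. This holds for any number of heads and for networks of any width and depth.
\end{theorem}

\begin{proof}
Nine homogeneous linear equations in ten unknowns have a nonzero solution over any field. Clearing denominators, we get a nonzero derivation
\[
D_r=\sum_{i\in C_r}\lambda_i\frac{\partial}{\partial x_i}
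\]
that annihilates the moments of $C_r$, where the $\lambda_i$ are polynomials in the variables of $B_r$. It annihilates $\mathcal A$ and every variable outside $B_r$, and $D_1,\dots,D_s$ commute. Choose $i_r\in C_r$ with $\lambda_{i_r}\ne0$. Let $x_{(1)}\le\dots\le x_{(p)}$ be the sorted entries of the first row of $X$, and put
\[
F(X)\coloneqq x_{(i_1)}x_{(i_2)}\cdots x_{(i_s)}.
\]
This is a symmetric polyhedral spline of degree $s$. For encoders, let every entry of $f$ be $F$. For decoders, put $F$ in the entries of the last column and zero elsewhere.

Suppose $f$ has a representation with $t$ layers. Let $t_0=0$ in cases (i) and (ii), $t_0=1$ in case (iii), and $t_0=2$ in case (iv). Adding a copying layer in case (iv) if necessary, we may assume $t\ge t_0$. There is a frozen set of sorted inputs on which every column has order $0$ after $t_0$ layers: this is immediate for $t_0=0$ and is Lemma~\ref{lem:delay} otherwise.

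If every column has order $k$, then $V_lK_l^\tp Q_j$ has order $3k+1$ in column $j$. Each of its terms involves at most $k$ blocks from each of the three factors, together with the blocks of $l$ and $j$. So the final output has order $(3^{t-t_0}-1)/2$. Suppose this is less than $s$. The index $p$ lies in no block, so every term in the last column is annihilated by some $D_r$, and hence by $D_1\cdots D_s$. But
\[
D_1\cdots D_s(x_{i_1}\cdots x_{i_s})=\lambda_{i_1}\cdots\lambda_{i_s}\ne0 .
\]
Therefore $3^{t-t_0}\ge2s+1$, that is, $t\ge t_0+L(s)$.

For $s=1$, the order statistic $F$ is a max--min of variables. For $s\ge2$, replace $F$ by the maximum of $x_{i_1}\cdots x_{i_s}+\sum_iix_i$ over all permutations of the variables. On $[0,1]^p$ the maximum is attained in sorted order, since correcting an adjacent inversion of size $g$ raises the sum by $g$ and changes the product by at most $g$. The linear term is annihilated by $D_1D_2$, so the same argument applies.
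\end{proof}

\subsection{Curved partitions}

On a polyhedral partition the degree of the pieces bounds the grade. On a semialgebraic partition it does not, even among encoders. The construction below borrows from \cite{LLR} the idea of two pairs of matrices that have the same product $\varepsilon^2I$ and differ in one small sign. We localize it so that the function becomes max-definable, and extend the obstruction from quadratics to polynomials of any degree.

\begin{theorem}[Deep quadratic splines]\label{thm:curved}
For every $s\ge1$ there is a max--min function of degree $s+1$ in $2(2s+1)^2$ variables that is piecewise quadratic on a finite semialgebraic partition and does not have grade $s$. However the variables are arranged into tokens, it is an entry of an encoder, but not of one with at most $\log_3s$ layers.
\end{theorem}

\begin{proof}
The variables are two square matrices $A,B$ of size $2s+1$. Let $c=s+1$ be the middle index and $P=AB$. Write $A_{[k]}$ for the leading $k\times k$ submatrix of $A$. With diagonal blocks of sizes $s,1,s$, put $A_0=\diag(I,0,0)$ and $B_0=\diag(0,0,I)$. For a small $\delta>0$ define
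\[
h=\min_{i,j}\,(2P_{cc}-|P_{ij}|),\qquad\kappa=\delta-\|(A-A_0,B-B_0)\|_\infty,\qquad f=\min(h,\kappa,4\det A_{[c]})^+,
\]
where $\|\cdot\|_\infty$ is the largest absolute value of an entry. Then $f$ is a max--min function of degree $s+1$.

Suppose $h>0$ and $\kappa>0$. There is a row vector $\xi=(\xi',1,0)$ such that the first $s$ entries of $\xi A$ vanish, and a column vector $\zeta=(0,1,\zeta')$ such that the last $s$ entries of $B\zeta$ vanish. Both $\xi'$ and $\zeta'$ are $O(\delta)$, and
\[
\xi P\zeta=(\xi A)_c(B\zeta)_c=\frac{\det A_{[c]}}{\det A_{[s]}}\,(B\zeta)_c .
\]
Since $|P_{ij}|<2P_{cc}$ for all $i,j$, a small enough $\delta$ guarantees $\xi P\zeta\ge P_{cc}/2$, as well as $\det A_{[s]}\ge1/2$ and $|(B\zeta)_c|\le1$. Hence $4|\det A_{[c]}|\ge P_{cc}\ge h$. So at every point of the space $f$ equals $0$ or $\min(h,\kappa)$, and $f$ is piecewise quadratic.

For invertible $U,V$ and $D=\diag(d_1,\dots,d_{2s+1})$, substitute $A=UDV$ and $B=\lambda V^{-1}D^{-1}U^{-1}$. A polynomial $g(A,B)$ of degree $s$ becomes
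\begin{equation}\label{eq:laurent}
\sum_{a,k}\gamma_{a,k}(U,V)\,\lambda^{k+\|a^-\|}d^a,\qquad a\in\mathbb Z^{2s+1},\quad\|a\|\le s,\quad k\ge0,
\end{equation}
with rational functions $\gamma_{a,k}$. Replacing $(U,V)$ by $(U\Pi,\Pi^{-1}V)$ for a permutation matrix $\Pi$ permutes the $d_i$. So the set of $(a,k)$ with $\gamma_{a,k}\ne0$ is stable under permuting the entries of $a$. Also $\gamma_{a,k}(U\diag(z),V)=z^a\gamma_{a,k}(U,V)$, so for fixed $k$ the nonzero $\gamma_{a,k}$ are linearly independent.

Let $Z_\pm$ be the point $(A,B)$ given by $\lambda=\varepsilon^2$ and $D=\diag(I,\pm\varepsilon,\varepsilon^2I)$. The term $(a,k)$ in \eqref{eq:laurent} carries a power of $\varepsilon$ with exponent at least $2k$. Equality holds exactly when the positive entries of $a$ are among the first $s$ and the negative ones among the last $s$. Then $a_c=0$, so the term does not depend on the sign $\pm$. As $\|a\|\le s$, some permutation of $a$ gives equality. Taking the least $k$ that occurs, we find that either $g(Z_\pm)=0$ identically, or
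\[
g(Z_\pm)=\varepsilon^{2k}\bigl(\gamma(U,V)+O(\varepsilon)\bigr)
\]
with one nonzero rational function $\gamma$ for both signs.

Suppose $f$ has grade $s$. Apply this to the finitely many polynomials in its max--min expressions and in the inequalities of its polyhedra. Choose $(U,V)$ close to $(I,I)$ with all the resulting $\gamma(U,V)$ nonzero, and then $\varepsilon>0$ small. Each of these polynomials has the same sign at $Z_+$ and $Z_-$. So the two points lie in a common polyhedron, and $f$ has the same sign at both. However, at both points $\kappa>0$ and $h=\varepsilon^2$, while the Cauchy--Binet formula gives
\[
\det A_{[c]}=\pm\varepsilon\det U_{[c]}\det V_{[c]}+O(\varepsilon^2).
\]
Thus $f(Z_+)>0=f(Z_-)$, a contradiction. The last assertion follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:grade}.
\end{proof}

\section{Conclusion}

\subsection{Insights}

On long enough sequences, encoders with $1,2,3,4,\dots$ layers contain all polyhedral splines exactly up to degree $1,4,13,40,\dots$. The worst case is set by the number of tokens that a monomial can involve. Polyhedral breakpoints cost no attention layers at all, because Lemma~\ref{lem:glue} hands them to the last network. Positional biases do not enlarge the class of equivariant or autoregressive functions that can be represented. In the worst case of each degree they save exactly two layers in an encoder, and exactly one in a decoder, where the mask already reveals the position.

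\subsection{Open questions}

We have not bounded the width of the last network, which carries all the information about $f$. The threshold $p>14s$ has not been optimized, and fewer layers may suffice for short sequences. In Theorem~\ref{thm:curved} the dimension grows with the grade. We do not know whether the grade of a max-definable spline is bounded in terms of its dimension and the degree of its pieces. By Corollary~\ref{cor:equiv}, this is the same as asking whether its number of layers is so bounded.

\end{document}
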